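# Hyperbolic Distance Recovery with Few Inexact Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `L-hydra` method of Keller-Ressel and Nargang recovers $n$ points in $d$-dimensional hyperbolic space from their exact distances to $d+1$ landmarks in general position, and thus from linearly many measurements. We determine how far this linear scaling extends to inexact data. Fix $d\ge2$ and curvature $-1$. Suppose the points have diameter at most $\Delta$ and each measurement carries an arbitrary error of at most $\varepsilon\le 1/2$. For randomized adaptive methods, the worst-case expected number of measurements needed to recover all distances is of order
$$n\cdot\min\Big\{\log n,\ 1+\frac{\Delta}{\log(1/\varepsilon)}\Big\}.$$
The lower bound holds even if an error of $\Delta/5$ is tolerated. The upper bound achieves error $O(\varepsilon)$ on every pair, with no assumption of general position. It counts measurements only, not computation.

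## 1 Introduction

When a large data set is embedded into hyperbolic space, obtaining the distances often costs more than computing the embedding. Landmark methods [3] reduce this cost by measuring only the distances to a few reference objects. Building on their method `hydra` [2], Keller-Ressel and Nargang [1] proved that exact distances to $d+1$ landmarks outside a common hyperplane determine a configuration in hyperbolic $d$-space. They concluded that the work grows linearly in the number $n$ of objects. Observed dissimilarities, however, are at best approximately hyperbolic. Here we ask whether *any* method retains linear scaling when the data are within $\varepsilon\le1/2$ of a hyperbolic configuration of diameter at most $\Delta$. For fixed $d\ge 2$, we show that the worst-case number of measurements per object is of order
$$\Lambda:=\min\Big\{\log n,\ 1+\frac{\Delta}{\log(1/\varepsilon)}\Big\}.\tag{1}$$
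With fewer than $cn\Lambda$ measurements, no method can reliably estimate all distances within $\Delta/5$ (Theorem 3.1). With $O(n\Lambda)$ expected measurements and unrestricted computation, one can find an embedding in which every distance is correct up to $O(\varepsilon)$ (Theorem 3.2). Linear scaling is therefore possible exactly when the number of correct digits in the data is at least proportional to the diameter. The factor $\Lambda$ is entirely the cost of finding the right pairs, since every configuration is determined to accuracy $O(\varepsilon)$ by some $O(n)$ of its distances (Corollary 3.1).

## 2 Background

### 2.1 Hyperbolic space

We write $\mathcal H_d$ for hyperbolic $d$-space of curvature $-1$. For curvature $-\kappa$, replace $\Delta$ and $\varepsilon$ by $\sqrt\kappa\,\Delta$ and $\sqrt\kappa\,\varepsilon$. In the Poincaré ball and in the upper half-plane, respectively, the distance is given by
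$$\sinh\frac{\mathrm d(u,v)}2=\frac{|u-v|}{\sqrt{(1-|u|^2)(1-|v|^2)}},\qquad \sinh\frac{\mathrm d(u,v)}2=\frac{|u-v|}{2\sqrt{u_2v_2}}.\tag{2}$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, unless a subscript indicates otherwise.

### 2.2 Recovery from exact and inexact distances

Recovery from exact hyperbolic distances is treated in [1, 2] and, for chordal measurement graphs, in [5]. Semidefinite programs for incomplete and noisy data are proposed in [4], and [6] contains a perturbation analysis for complete data. In Euclidean space, perturbation bounds for lateration are proved in [7, 8], with constants that depend on the configuration. The beacon methods of [9] estimate all but a fraction of the distances. Data structures with constant additive error for hyperbolic spaces appear in [10, 11].

Two lines of work are closest to ours. First, reconstructing a tree of bounded degree takes of order $n\log n$ distance queries [13, 14]. Our lower bound uses the same phenomenon, by hiding a binary tree below the precision of the data. Second, Har-Peled and Mendel [12] approximate all distances of a doubling metric within a factor $1+\varepsilon$ from $O(n\log n)+n\varepsilon^{-O(1)}$ exact evaluations, with an exponent proportional to the dimension. In the ball model this approach also applies to hyperbolic data, but its cost grows polynomially in $1/\varepsilon$. Our bound has no such term and *decreases* as the data become more precise.

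### 2.3 Global vs. local landmarks

Instead of one global set of landmarks, our method gives each cluster of points its own $d+1$ landmarks. The clusters come from the well-separated pair decomposition of Callahan and Kosaraju [15], in its compressed quadtree form [16, Ch. 3].

**Theorem 2.1** ([15, 16]). *Let $S$ be a set of $m$ points in $\mathbb R^d$ and let $s\ge1$. There are a rooted tree of $O(m)$ subsets of $S$, numbers $R_A\ge\operatorname{diam}A$ for its nodes $A$, and a family of $O(s^dm)$ pairs of nodes with the following properties.*

- *The root is $S$. The leaves are the singletons and have $R_A=0$.*
- *Each non-leaf $A$ is partitioned by at most $2^d$ children $A'$, and $R_{A'}\le R_A/2$.*
- *Each pair $\{A,B\}$ of the family has $\operatorname{dist}(A,B)\ge s\max(R_A,R_B)$.*
- *Any two distinct points lie on opposite sides of some pair of the family.*

Several other ingredients are borrowed. The upward and downward passes through this tree follow the fast multipole method [17]. Interpolation from a simplex of maximal volume is classical, cf. [18]. Our nearest-neighbour searches adapt the ring separators of [12] and the elimination rule of [19], and our use of random samples follows [20]. The main new step is to keep errors from accumulating over the levels of the tree, which we do with a rule for exchanging landmarks (Lemma 4.1).

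## 3 Recovery with local landmarks

### 3.1 Formulation of the recovery problem

Let $V=\{1,\dots,n\}$ and $0<\varepsilon\le1/2$. A *configuration* is a family $p=(p_x)_{x\in V}$ of points in $\mathcal H_d$, with distances $\mathrm d_p(x,y)$. An *instance* consists of a true configuration of diameter at most $\Delta$ and a symmetric nonnegative matrix $D$ with zero diagonal, whose entries are within $\varepsilon$ of the true distances. A method knows $n,d,\varepsilon$ and may *measure* a pair $(x,y)$, that is, read $D_{xy}$. Its choices may be random and may depend on earlier answers.

A configuration is *admissible* if it matches all entries read so far within $\varepsilon$. The set of admissible configurations shrinks over time and always contains the true one.

Our method first measures all pairs $(1,x)$. We place each admissible $p$ in the Poincaré ball with $p_1=0$ and set
$$h_x=\cosh^{-2}(D_{1x}/2),\qquad r_p(x,y)=|p_x-p_y|,\qquad \rho_p(x,y)=r_p(x,y)+\varepsilon(h_x+h_y).$$
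Then $e^{-\Delta}\lesssim h_x\le1$, and $\rho_p$ satisfies the triangle inequality. For a measured pair we also set
$$\tilde r(x,y)=\sqrt{h_xh_y}\,\sinh(D_{xy}/2),\qquad \tilde\rho(x,y)=\tilde r(x,y)+\varepsilon(h_x+h_y).$$
The following lemma translates between hyperbolic and Euclidean errors.

**Lemma 3.1.** *Let $p,q$ be admissible and $\beta\ge1$. For every pair $(x,y)$, omitted from the notation, the following hold.*

(a) *$h_y\lesssim h_x+r_p$. Hence $\rho_p\asymp r_p+\varepsilon h_x$ and $r_p+\sqrt{h_xh_y}\asymp r_p+h_x$.*

(b) *If $|\mathrm d_p-\mathrm d_q|\le\beta\varepsilon$, then $|r_p-r_q|\lesssim_\beta\varepsilon(r_p+h_x)$ and $\rho_p\asymp_\beta\rho_q$. For a measured pair, $|r_p-\tilde r|\lesssim\varepsilon(r_p+h_x)$ and $\rho_p\asymp\tilde\rho$.*

(c) *If $|r_p-r_q|\le\beta\varepsilon(\min(r_p,r_q)+h_x)$, then $|\mathrm d_p-\mathrm d_q|\lesssim_\beta\varepsilon$.*

(d) *If $\mathrm d_p\ge\varepsilon$, then $r_p\asymp\rho_p$. If $\mathrm d_p\le2\varepsilon$, then $h_x\asymp h_y$ and $\rho_p\lesssim\varepsilon h_x$.*

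*Proof.* The quantity $1-|p_x|^2=\cosh^{-2}(\mathrm d_p(1,x)/2)$ is within a factor $e^\varepsilon$ of $h_x$ and is 2-Lipschitz in $p_x$. This gives (a). With $H=\sqrt{h_xh_y}$, formula (2) becomes
$$r_p=e^{a}H\sinh(\mathrm d_p/2),\qquad |a|\le\varepsilon.$$
In case (b), the mean value theorem gives $|r_p-r_q|\lesssim_\beta\varepsilon(\min(r_p,r_q)+H)$, which implies both claims. The same argument applies to $\tilde r$.

In case (c), part (a) shows that the two values of $\sinh(\mathrm d/2)$ differ by $O_\beta(\varepsilon)(1+t)$, where $t$ is the smaller one. The claim follows from $\operatorname{arsinh}'(t)=(1+t^2)^{-1/2}$.

If $\mathrm d_p\ge\varepsilon$, then $r_p\gtrsim\varepsilon H$, and so $r_p\gtrsim\varepsilon(r_p+H)\gtrsim\varepsilon h_x$. If $\mathrm d_p\le2\varepsilon$, then $|D_{1x}-D_{1y}|\le4\varepsilon$ and $r_p\lesssim\varepsilon H$. This proves (d). ∎

### 3.2 Solving the recovery problem

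Call $S\subseteq V$ *$\eta$-resolved* if $|\mathrm d_p-\mathrm d_q|\le\eta$ on $S\times S$ for all admissible $p,q$. Call it *$K$-coarse* if $\rho_p\le K\rho_q$ on $S\times S$ for all admissible $p,q$. The method alternates between two subroutines, which are constructed in Section 4.

**Lemma 3.2** (Refinement). *There is a constant $C_0$, depending only on $d$, such that any $K$-coarse set $S$ can be made $C_0\varepsilon$-resolved with $O_K(|S|)$ measurements.*

**Lemma 3.3** (Location). *Let $S\neq\emptyset$ be $C_0\varepsilon$-resolved and $x\notin S$. With $O(\Lambda)$ measurements one can find $u\in S$ such that $(x,u)$ is measured and $\rho_p(x,u)\lesssim\min_{y\in S}\rho_p(x,y)$ for all admissible $p$.*

Since $C_0$ does not depend on $K$, the subroutines can be repeated without loss of accuracy. In Algorithm 1, $K_0$ is a sufficiently large constant depending on $d$.

> **Algorithm 1**
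>
> **Input.** Access to $D$, the dimension $d$ and the error level $\varepsilon$.
>
> **Step 1.** Measure all pairs $(1,x)$.
>
> **Step 2.** Let $S_0=V$. Form $S_{k+1}$ from $S_k$ by keeping $1$, and keeping each other element independently with probability $1/2$. Stop on reaching $\{1\}$.
>
> **Step 3.** For decreasing $k$, with $S=S_{k+1}$ and $S'=S_k$:
>
> (i) For $x\in S'\setminus S$, find $u(x)\in S$ by Lemma 3.3 and set $t_x=\tilde\rho(x,u(x))$. For $x\in S$, set $u(x)=x$ and $t_x=\varepsilon h_x$.
>
> (ii) Choose an admissible $q$ and set $\sigma(x,y)=t_x+t_y+r_q(u(x),u(y))$. Measure all pairs in $S'$ with
> $$\sigma(x,y)\le K_0\min(t_x,t_y),\qquad t_x>K_0\varepsilon h_x,\qquad t_y>K_0\varepsilon h_y.\tag{3}$$
>
> (iii) Refine $S'$ by Lemma 3.2.
>
> **Return** any admissible configuration.

### 3.3 Theoretical properties

Our main results are the following matching bounds, with $\Lambda$ as in (1).

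**Theorem 3.1** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $n\ge128$, $\Delta>0$ and $0<\varepsilon\le1/2$. Suppose that, on every instance, a randomized adaptive method estimates all true distances within $\Delta/5$ with probability at least $1/2$. Then on some instance it makes at least $cn\Lambda$ measurements in expectation. This holds even if the method knows $\Delta$.*

**Theorem 3.2** (Stable Recovery). *Let $d$ be fixed and $0<\varepsilon\le1/2$. On every instance, Algorithm 1 makes $O(n\Lambda)$ measurements in expectation. It always returns a configuration in $\mathcal H_d$ whose distances are all within $C_0\varepsilon$ of the true ones.*

Thus the optimal number of measurements is $\Theta(n\Lambda)$ for every target accuracy between $C_0\varepsilon$ and $\Delta/5$. An error of order $\varepsilon$ is unavoidable even for two points.

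*Proof of Theorem 3.1.* Put $\tau=\varepsilon/4$ and
$$k=\max\Big\{1,\ \min\Big\{\lfloor\log_2n\rfloor-6,\ \Big\lfloor\frac{\Delta}{4\log(1/\tau)}\Big\rfloor\Big\}\Big\}.$$
Then $2^k\le n/64$, and $k$ is at least an absolute constant times $\Lambda$.

**The instances.** To a word $\omega\in\{0,1\}^k$ assign the point
$$\Big(\sum_{a=1}^k\omega_a\tau^{a-1},\ \frac1{\sinh(\Delta/2)}\Big)$$
of the upper half-plane $\mathcal H_2\subseteq\mathcal H_d$. By (2), two such points with horizontal separation $t$ have distance $\varphi(t)=2\operatorname{arsinh}\big(\frac t2\sinh\frac\Delta2\big)$. This function satisfies
$$\varphi(2)=\Delta,\qquad|\varphi(t)-\varphi(t')|\le2|\log(t/t')|.$$
If two words first differ in position $a$, then $|t/\tau^{a-1}-1|\le\tau/(1-\tau)$. Since $\tau\le1/8$, this gives $|\log(t/\tau^{a-1})|\le2\tau$ and $2\tau^k\le t\le2$. Their distance is therefore at most $\Delta$ and within $\varepsilon$ of $\varphi(\tau^{a-1})$.

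Their distance is also at least $\Delta/2$. For $k\ge2$ this follows from $\varphi(t)\ge\Delta-2k\log(1/\tau)$. For $k=1$ it follows from $t=1$ and $\sinh(\Delta/2)\ge2\sinh(\Delta/4)$.

Give the $n$ objects independent uniform words. Set $D_{xy}=0$ if the words of $x$ and $y$ agree, and $D_{xy}=\varphi(\tau^{a-1})$ if they first differ in position $a$. This is a valid instance, and a successful method determines which pairs of words are equal.

**Each measurement exposes few letters.** To answer a measurement, scan the two words from the left and expose their letters, up to and including the first disagreement. At all times each word has an exposed prefix. Conditionally on the exposed letters and the method's random choices, the remaining letters are independent and uniform.

A position containing a fresh letter ends the scan with probability at least $1/2$ and exposes at most two letters. So each measurement exposes at most four letters in conditional expectation. Suppose the method makes at most $nk/32$ measurements in expectation. By Markov's inequality, with probability at least $3/4$ it stops with at most $nk/2$ letters exposed.

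**The method must then guess.** In this event at least $n/2$ words are incompletely exposed. There are fewer than $2^k\le n/64$ proper prefixes, so we can form at least $n/8$ disjoint pairs of incomplete words with identical exposed prefixes. Conditionally, these pairs are equal independently, each with probability between $2^{-k}$ and $1/2$. All of them are classified correctly with probability at most $(1-2^{-k})^{n/8}\le e^{-8}$.

The overall success probability is at most $1/4+e^{-8}<1/2$, a contradiction. ∎

*Proof of Theorem 3.2.* The set $\{1\}$ is trivially resolved. Consider a round of Step 3 and assume inductively that $S$ is $C_0\varepsilon$-resolved.

**Correctness.** Let $p$ be admissible after (ii) and write $\rho=\rho_p$. By Lemma 3.3,
$$t_x\asymp\rho(x,u(x))\asymp\min_{z\in S}\rho(x,z)\qquad\text{for all }x\in S'.$$
In particular $t_y\lesssim\rho(x,y)+t_x$. Since $\rho\asymp\rho_q$ on $S$, the triangle inequality gives
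$$\rho(x,y)\lesssim\sigma(x,y)\lesssim\rho(x,y)+\min(t_x,t_y).$$
For large $K_0$, it follows that $\rho(x,y)\asymp\sigma(x,y)$ whenever one of the conditions (3) fails. All other pairs are measured and satisfy $\rho\asymp\tilde\rho$. Neither $\sigma$ nor $\tilde\rho$ depends on $p$, so $S'$ is $K$-coarse for a constant $K=K(d)$. After (iii) it is $C_0\varepsilon$-resolved. By induction so is $V$, which proves the error bound.

**Number of measurements.** Each object is located at most once, so (i) costs $O(n\Lambda)$ in total.

For (ii), let $p$ be the true configuration and $\delta_x=\min_{z\in S}r_p(x,z)$. Then $t_x\asymp\delta_x+\varepsilon h_x$. For large $K_0$, condition (3) therefore implies
$$\delta_x>0,\qquad r_p(x,y)\le C\delta_x,\qquad\delta_y\ge\delta_x/C,\tag{4}$$
with a constant $C=C(d)$.

Condition on $S'$, fix $x\in S'$, and order $S'$ as $z_1,z_2,\dots$ by increasing $r_p(x,\cdot)$. Let $\mathcal E_i$ be the event that $z_i$ is the first element lying in $S$. It has probability at most $2^{-(i-1)}$, and on it $\delta_x$ equals $R:=r_p(x,z_i)$.

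If $R>0$, partition the ball of radius $CR$ about $p_x$ into $O(1)$ cells of diameter less than $R/C$. On $\mathcal E_i$, every $y$ satisfying (4) lies in a cell with no element of $S$. A cell with $m$ elements of $S'$ has this property with probability at most $2^{-m}$. Using $\mathbb P(\mathcal E\cap\mathcal F)\le\sqrt{\mathbb P(\mathcal E)\mathbb P(\mathcal F)}$, the expected number of such $y$ is at most
$$O(1)\sum_{i\ge1}2^{-(i-1)/2}\max_{m\ge0}m2^{-m/2}=O(1).$$
Hence (ii) and (iii) together cost $O(|S'|)$ in expectation. In every round $|S'|\le2(|S'|-1)$, and $\sum_k\mathbb E(|S_k|-1)\le2n$. Their total expected cost is thus $O(n)$. ∎

**Corollary 3.1** (Linear certificates). *Let $d$ be fixed. For every configuration $p$ of $n$ points in $\mathcal H_d$ and every $0<\varepsilon\le1/2$, there is a set of $O(n)$ pairs with the following property. Any configuration in $\mathcal H_d$ whose distances agree with those of $p$ within $\varepsilon$ on these pairs agrees with them within $O(\varepsilon)$ on all pairs.*

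*Proof.* Take $D=\mathrm d_p$ and measure all pairs $(1,x)$. Choose a maximal set $S$ with mutual distances above $2\varepsilon$. Measure each other object against an element of $S$ within distance $2\varepsilon$. By Lemma 3.2 and the triangle inequality, it suffices to make $S$ $O(1)$-coarse.

By Lemma 3.1(b) and (d), there is a constant $K\geq1$ such that $r_p/K\le r_q\le Kr_p$ for admissible $q$ and measured pairs in $S$. Apply Theorem 2.1 to $(p_x)_{x\in S}$ with $s=16K^2$, and measure one pair $(a,b)\in A\times B$ for each $\{A,B\}$.

We show by induction on $r=r_p(x,y)$ that $r/(2K)\le r_q(x,y)\le2Kr$. Let $x\in A$ and $y\in B$. Both $r_p(x,a)$ and $r_p(y,b)$ are at most $r/s$. Hence $|r_p(a,b)-r|\le r/8$ and, by induction, $|r_q(x,y)-r_q(a,b)|\le4Kr/s=r/(4K)$. The claim follows. ∎

### 3.4 Practical implications

**Precision against measurements.** With errors up to $2^{-b}$, the optimal number of measurements per object is of order $\min\{\log n,1+\Delta/b\}$. As $n\to\infty$, it stays bounded if and only if $\Delta=O(b)$. For logarithmic diameter and fixed precision it is of order $\log n$.

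**Landmark methods.** A method with $l$ landmarks makes at most $ln$ measurements. Theorem 3.1 thus applies to `L-hydra` and `L-hydra+` under every rule for selecting landmarks and every subsequent optimization.

**Scope.** The results concern the largest error over all pairs, for worst-case data. They do not exclude a small average error with linearly many measurements. We make no claim about the time needed to find admissible configurations, and our constants grow rapidly with $d$.

## 4 Construction of the subroutines

### 4.1 Exchanging landmarks

Any $d+2$ points in $\mathbb R^d$ are affinely dependent, so one of them can be dropped and expressed through the others. With inexact data, each such substitution causes an error proportional to the change in coefficients. The next lemma selects the point to drop so that the total change stays bounded over any number of substitutions.

**Lemma 4.1.** *Let $\theta=4^{d+1}$, $M=4\theta$ and $\Psi(c)=\sum_{i\ge1}M^i|c_i|$. Let $0\ne\lambda\in\mathbb R^{d+2}$, and let $j$ maximize $\theta^j|\lambda_j|$. For $c\in\mathbb R^{d+2}$ put $v=(c_j/\lambda_j)\lambda$, and let $c'\in\mathbb R^{d+1}$ be $c-v$ with its vanishing $j$-th coordinate removed. Then*
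$$\Psi(c')+\|v\|_1\le\Psi(c).$$

*Proof.* We have $|v_i|\le\theta^{j-i}|c_j|$. Coordinates after the $j$-th move down one place, so
$$\Psi(c')\le\Psi(c)-M^j|c_j|+\sum_{i<j}M^i|v_i|+\sum_{i>j}M^{i-1}|v_i|.$$
The first sum is at most $M^j|c_j|\sum_{a\ge1}4^{-a}$, and the second is at most $M^{j-1}|c_j|\sum_{a=1}^{d+1}4^a$. Also $\|v\|_1\le\theta^j|c_j|/(\theta-1)$. Each of these three bounds is at most $M^j|c_j|/3$. ∎

### 4.2 Refinement

*Proof of Lemma 3.2.* In this proof, $K$ affects only the number of measurements.

**Step 1: Removing near-duplicates.** Go through $S$ in any order. Measure the current object $x$ against every previously kept $y$ for which some admissible $q$ has $\mathrm d_q(x,y)\le2\varepsilon$. If some answer is at most $3\varepsilon$, discard $x$. Otherwise keep it.

In every admissible configuration, kept objects are now more than $2\varepsilon$ apart, so $r_p\asymp\rho_p$ for distinct kept objects. Let $p$ be the true configuration. By Lemma 3.1(d) and coarseness, the objects $y$ measured against $x$ satisfy $h_y\asymp h_x$ and $r_p(x,y)\lesssim_K\varepsilon h_x$. Their mutual Euclidean distances are $\gtrsim\varepsilon h_x$, so there are $O_K(1)$ of them.

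A discarded object is within $4\varepsilon$ of a fixed kept one in every admissible configuration. It therefore suffices to resolve the kept set, which we again call $S$.

**Step 2: Clusters and weights.** All admissible $r_p$ agree on $S$ up to a factor $K'=O_K(1)$. Apply Theorem 2.1 to one admissible configuration with $s=K'^2$, and multiply all $R_A$ by $K'$. We obtain $O_K(|S|)$ pairs $\{A,B\}$, and in every admissible configuration
$$\operatorname{diam}A\le R_A,\qquad\operatorname{dist}(A,B)\ge\max(R_A,R_B).$$
Distances across $A\times B$ thus vary by a factor of at most 3. Measure one of them for each pair. By Lemma 3.1(b), all admissible $r_p$ now agree on $S$ up to a factor *independent of $K$*. Fix one of them, call it $r$, and define
$$w(x,y)=r(x,y)\big(r(x,y)+h_x\big),\qquad w_A=R_A\Big(R_A+\max_{x\in A}h_x\Big).$$
Let $w_{AB}$ be the value of $w$ at some element of $A\times B$. The definitions and Lemma 3.1(a) give:

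- $w(x,y)\asymp w(y,x)$ and $w(y,z)\lesssim w(x,y)+w(x,z)$;
- $w\le w_A$ on $A\times A$, and $w_{A'}\le(R_{A'}/R_A)w_A$ for proper descendants $A'$ of $A$;
- $w\asymp w_{AB}$ on $A\times B$, and $w_A,w_B\lesssim w_{AB}$.

For admissible $p,q$ put $E(x,y)=r_p(x,y)^2-r_q(x,y)^2$. By Lemma 3.1(b),
$$|E(x,y)|\lesssim\varepsilon\,w(x,y)\qquad\text{for measured pairs.}\tag{5}$$
By Lemma 3.1(c), it suffices to extend this bound to all pairs in $S$.

Extend $E$ bilinearly to formal combinations $\mu=\sum_x\mu_x\,x$ of objects, and write $p(\mu)=\sum_x\mu_xp_x$. If the coefficients of $\mu$ and of $\nu$ each sum to zero, then
$$E(\mu,\nu)=2\langle q(\mu),q(\nu)\rangle-2\langle p(\mu),p(\nu)\rangle.\tag{6}$$

**Step 3: The upward pass.** For each node $A$ we construct a *frame* $F_A\subseteq A$ of at most $d+1$ objects. For each $x\in A$ we also construct a formal combination $g_A(x)$ of $F_A$, with coefficients in $[-1,1]$ that sum to one, such that
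$$|p(x-g_A(x))|\le2C_1\sqrt{\varepsilon w_A}\qquad\text{for all admissible }p.\tag{7}$$
The constant $C_1=C_1(d)$ is fixed below. At a leaf $\{x\}$, take $F_A=\{x\}$ and $g_A(x)=x$.

Let $A$ be any other node and put $L=4(d+2)^2$. The maximal descendants $A'$ with $R_{A'}\le R_A/L$ partition $A$ into $O(1)$ parts. For $x\in A'$ write $g'(x)=g_{A'}(x)$. Measure all pairs in the union of the frames of the parts, and then choose an admissible $q$.

Among the points $q(g'(x))$, $x\in A$, select a simplex of maximal volume within their affine hull. Let $F_A$ index its vertices. By Cramer's rule,
$$q(g'(x))=\sum_{f\in F_A}\alpha_f\,q(g'(f)),\qquad\sum_f\alpha_f=1,\qquad|\alpha_f|\le1.$$
Set $g_A(x)=\sum_f\alpha_ff$.

The combination $\mu=g'(x)-\sum_f\alpha_fg'(f)$ has coefficient sum zero, $\|\mu\|_1\le(d+1)(d+2)$ and $q(\mu)=0$. All pairs in its support are measured. So (5) and (6) give $|p(\mu)|\le C_1\sqrt{\varepsilon w_A}$, which defines $C_1$. Moreover,
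$$x-g_A(x)=\mu+(x-g'(x))-\sum_f\alpha_f(f-g'(f)).$$
By induction, the terms after $\mu$ contribute at most $(d+2)\cdot2C_1\sqrt{\varepsilon w_A/L}=C_1\sqrt{\varepsilon w_A}$. This proves (7).

**Step 4: The downward pass.** Each node receives an ordered list of at most $d+1$ landmarks $y_i$ with weights $w_i$. A node $A$ starts with a copy of its parent's final list, and the root starts with the empty list. For every $B$ paired with $A$, append the elements of $F_B$ one at a time, each with weight $w_{AB}$. Whenever the list reaches length $d+2$, perform an *exchange*:

1. Measure all pairs among $F_A\cup\{y_1,\dots,y_{d+2}\}$, and then choose an admissible $q$.
2. By affine dependence, find $\lambda\ne0$ such that $\nu=\sum_i\lambda_iy_i/w_i$ has coefficient sum zero and $q(\nu)=0$.
3. Remove the entry $j$ specified by Lemma 4.1.

At each leaf $\{x\}$, finally measure $x$ against its list. Steps 3 and 4 use $O_K(|S|)$ measurements.

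Every entry of a list at $A$ was appended at $A$ or at an ancestor. Hence $w(x,y_i)\asymp w_i\gtrsim w_A$ for all $x\in A$. We claim that after an exchange at $A$, any two admissible configurations satisfy
$$|E(x,\nu)|\lesssim\varepsilon\|\lambda\|_1\qquad\text{for all }x\in A.\tag{8}$$
Take $a\in F_A$ and write $\nu=\sum_i\lambda_i(y_i-a)/w_i$. First compare an admissible $p$ with the configuration $q$ used in the exchange. By (5), $|E(y_i-a,y_k-a)|\lesssim\varepsilon\max(w_i,w_k)$. Since $q(\nu)=0$, equation (6) gives
$$|p(\nu)|^2\lesssim\varepsilon\|\lambda\|_1^2\big/\min_iw_i.$$
This holds for every admissible $p$. Now take any two admissible configurations. The last bound, together with (6), (7) and $w_A\lesssim\min_iw_i$, gives $|E(x-g_A(x),\nu)|\lesssim\varepsilon\|\lambda\|_1$. By (5), the same bound holds for $E(g_A(x),\nu)$. Adding the two proves (8).

**Step 5: Errors do not accumulate.** Fix two configurations that are admissible at the end. Let $\{A,B\}$ be a pair, $x\in A$ and $f\in F_B$. Follow the list from the moment $f$ is appended at $A$ down to the leaf $\{x\}$.

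Along the way, maintain a coefficient vector $c$ indexed by the list. Initially it is the unit vector at $f$, so $\Psi(c)\le M^{d+2}$. When an entry is appended, append a zero to $c$. At an exchange, update $c$ as in Lemma 4.1.

An exchange subtracts $(c_j/\lambda_j)\nu$ from the combination $\sum_ic_iy_i/w_i$. By (8), it changes $E(x,\sum_ic_iy_i/w_i)$ by $O(\varepsilon\|v\|_1)$. At the end, this quantity is $O(\varepsilon\|c_{\rm final}\|_1)$ by (5). Summing Lemma 4.1 over the exchanges gives
$$\frac{|E(x,f)|}{w_{AB}}\lesssim\varepsilon\Big(\|c_{\rm final}\|_1+\sum_{\text{exchanges}}\|v\|_1\Big)\le\varepsilon M^{d+2}.\tag{9}$$
The same holds with $A$ and $B$ interchanged. For arbitrary $x\in A$ and $y\in B$,
$$E(x,y)=E(x,g_B(y))+E(g_A(x),y)-E(g_A(x),g_B(y))+E\big(x-g_A(x),\,y-g_B(y)\big).$$
The first three terms are $O(\varepsilon w_{AB})$ by (9). The last is $O(\varepsilon\sqrt{w_Aw_B})=O(\varepsilon w_{AB})$ by (6) and (7). So the bound in (5) holds for all pairs. ∎

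### 4.3 Location

*Proof of Lemma 3.3.* Fix a configuration $q$ that is admissible at the start, and let $p$ be any configuration that is admissible at the end. Write $r=r_p$ and $\rho=\rho_p$. Lemma 3.1(b) applies to all pairs in $S$, with $\beta=C_0$.

**First search.** Suppose $(x,z)$ is measured, where $z\in S$, and put $t=\tilde\rho(x,z)$. For $y\in S$ we have $\rho(y,z)\asymp r_q(y,z)+\varepsilon h_y$ and $\varepsilon h_y\le\rho(x,y)$. Therefore
$$t\lesssim\rho(x,y)+r_q(y,z),\qquad r_q(y,z)\lesssim\rho(x,y)+t.$$
So there is a constant $K_1$ such that $r_q(y,z)\notin[t/K_1,K_1t]$ implies $\rho(x,y)\gtrsim t$.

Start with $W=S$. Repeatedly choose a pivot $z\in W$, measure $(x,z)$, and delete from $W$ all $y$ with $r_q(y,z)\notin[t/K_1,K_1t]$. When $W$ is empty, the pivot with the smallest $t$ has the required property.

To choose the pivot, let $R$ be the least radius of a closed $r_q$-ball that is centred in $W$ and contains at least $\gamma|W|$ elements of $W$. Here $\gamma$ is a small constant. Let $z$ be the centre of such a ball.

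If $R<t/K_1$, all these elements are deleted. Otherwise $R>0$, and the survivors lie within $K_1^2R$ of $z$. They are then covered by $O(1)$ balls of radius $R/2$ centred in $W$, each with fewer than $\gamma|W|$ elements. For small $\gamma$, at most half of $W$ survives. Hence the search ends after $O(\log n)$ steps.

Pivots whose values $t$ lie in one interval $[T,2T]$ have mutual $r_q$-distances in $[T/K_1,2K_1T]$, so there are $O(1)$ of them. Since $\varepsilon e^{-\Delta}\lesssim t\lesssim1$, the search also ends after $O(1+\Delta+\log(1/\varepsilon))$ steps. This proves the lemma when $\varepsilon\ge\varepsilon_0$, for any constant $\varepsilon_0=\varepsilon_0(d)>0$.

**Second search.** Let $\varepsilon<\varepsilon_0$, with $\varepsilon_0$ sufficiently small. For pivots $z_1,z_2,\dots$ write $r_i=r(x,z_i)$ and $\tilde r_i=\tilde r(x,z_i)$. By Lemma 3.1(a) and (b), we have $\tilde r_i+h_x\asymp r_i+h_x$, and for $y\in S$,
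$$\big|(\tilde r_i-r_q(z_i,y))-(r_i-r(z_i,y))\big|\lesssim\varepsilon\big(r_i+r(x,y)+h_x\big).\tag{10}$$
At step $j$, let $\ell_j(y)$ be the maximum of zero and the numbers
$$|\tilde r_i-r_q(z_i,y)|-K_2\varepsilon(\tilde r_i+h_x),\qquad i<j.$$
For a large constant $K_2$, (10) and the triangle inequality give $\ell_j(y)\le2r(x,y)$.

Let $z_j$ minimize $\ell_j$ over $S$, and measure $(x,z_j)$. Stop if $\tilde r_j\le K_3(\ell_j(z_j)+\varepsilon h_x)$, where $K_3$ is a further large constant. On stopping, every $y\in S$ satisfies
$$\rho(x,z_j)\lesssim\ell_j(z_j)+\varepsilon h_x\le2\rho(x,y),$$
as required.

At a step that does not stop, Lemma 3.1(b) gives $\ell_j(z_j)+\varepsilon h_x\le4r_j/K_3$. In particular $\varepsilon e^{-\Delta}\lesssim r_j\le2$. For $i<j$, (10) then yields
$$|r(z_i,z_j)-r_i|\le\ell_j(z_j)+O\big(\varepsilon(r_i+r_j+h_x)\big)\le r_j/20+O(\varepsilon r_i).\tag{11}$$

Partition the unit sphere into $O(1)$ cells of diameter at most $1/10$. Classify the non-stopping steps $j$ by the cell containing the direction of $p_{z_j}-p_x$, and by the integer $a$ with $\varepsilon^{(a+1)/2}<r_j\le\varepsilon^{a/2}$. There are $O(1+\Delta/\log(1/\varepsilon))$ classes.

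Let $i<j$ belong to one class. Then $\varepsilon r_i\le\sqrt\varepsilon\,r_j$, so the right side of (11) is at most $r_j/10$. Since the directions are close, $r(z_i,z_j)$ is also within $r_j/10$ of $|r_i-r_j|$. Hence
$$\big|\,|r_i-r_j|-r_i\,\big|\le r_j/5.$$
This excludes $r_j\le r_i$ and forces $5/3\le r_j/r_i\le5/2$. As $(5/3)^2>5/2$, no class contains three steps. The second search therefore ends after $O(1+\Delta/\log(1/\varepsilon))$ steps.

Running the two searches alternately until one of them ends takes $O(\Lambda)$ measurements. ∎
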